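\documentclass[oneside,english]{amsart}
\usepackage{amsthm,amssymb}
\newcommand{\noun}[1]{\textsc{#1}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{On the SDD Approximability of High-Order Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to factors polynomial in $p$, how the nodes of a conforming
Lagrange element of degree $p$ affect the best \noun{sdd} approximation of its
element matrix, for straight simplices of a fixed dimension $d\geq2$. Suitable
nodes make an element as approximable as the linear element of the same shape,
no nodes do better, and equispaced nodes lose a factor $4^{p}$. Yet only
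equispaced nodes remain approximable on all nonobtuse simplices under all
orderings of the vertices. If ratios of edge lengths are at most $R\geq2$, the
best single node set achieves $\min(R^{2},4^{p})$ on these simplices. The
suitable nodes fit together on every triangulation. On tetrahedral meshes, even
with approximable linear elements, no finite list of node sets can always avoid
the factor $4^{p}$.
\end{abstract}
\maketitle

\section{Introduction}

In~\cite{AST} Avron, Shklarski, and Toledo examine two thin triangular elements.
A quadratic element on a right triangle with legs $1$ and $\epsilon$ is within a
factor $2$ of a symmetric diagonally dominant (\noun{sdd}) matrix for every
$\epsilon$. A linear element with an angle close to $\pi$ is far from all
\noun{sdd} matrices. Diagonal dominance depends on the basis, and in higher
degrees the basis is ours to choose: equispaced nodes are usually replaced by
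better conditioned symmetric ones~\cite{Isaac,Warburton}. This note asks for
which nodes the first example survives, and whether any nodes repair the second.

\begin{defn}
Let $T\subset\mathbb{R}^{d}$ be a simplex with ordered vertices
$v_{0},\ldots,v_{d}$ and barycentric coordinates $\lambda_{0},\ldots,\lambda_{d}$.
Let $P_{p}$ be the space of polynomials of degree at most $p$, where $p\geq1$. A
\emph{node set} $X$ of degree $p$ is a set of $n=\binom{p+d}{d}$ points of $T$
such that $X\cap F$ is unisolvent for $P_{p}$ on every face $F$, including the
vertices and $T$ itself. We specify nodes by their barycentric coordinates, so
the same $X$ can be used on every simplex. The \emph{equispaced} node set is
$E_{p}=\{\alpha/p:\alpha\in\mathbb{Z}_{\geq0}^{d+1},\ |\alpha|=p\}$.
\end{defn}

The condition on the faces is the usual one for assembling continuous elements.
We denote interpolation at $X$ by $I_{X}$, and we identify a function with its
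vector of nodal values.

\begin{defn}
The \emph{element matrix} $A$ of $(T,X)$ is given by
$f^{T}Af=\int_{T}|\nabla I_{X}f|^{2}$. For a symmetric positive semidefinite $B$
with the same null space, $\kappa(A,B)$ is the least $\kappa$ such that
$cB\preceq A\preceq\kappa cB$ for some $c>0$. The \emph{approximability} of the
element is
\[
\chi(T,X)=\inf\{\kappa(A,B):B\text{ is \noun{sdd}, }
\operatorname{null}(B)=\operatorname{null}(A)\}\;.
\]
For the linear element we write $\chi(T)=\chi(T,E_{1})$.
\end{defn}

The notation $a\lesssim b$ means that $a\leq(2p)^{C}b$, where $C$ depends only on
$d$, and $a\approx b$ means that $a\lesssim b\lesssim a$. The hidden factors never
depend on the simplex or on the nodes. We do not try to optimize them.

Theorem~\ref{thm:single} shows that $\inf_{X}\chi(T,X)\approx\chi(T)$ and
$\chi(T,E_{p})\approx4^{p}\chi(T)$ for every simplex. Theorem~\ref{thm:fixed}
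concerns one node set that must serve all nonobtuse simplices of dimension
$d\geq2$, in all vertex orderings. Every choice other than $E_{p}$ pays the
square of the aspect ratio, and no compromise between the two losses gains more
than a polynomial in $p$. Theorem~\ref{thm:mesh} shows that choosing the nodes of
each element from a finite list removes both losses on triangular meshes, but
cannot do so on all tetrahedral meshes.

The closest earlier bound is due to Boman, Hendrickson, and Vavasis~\cite{BHV}.
For equispaced nodes they bound $\chi$ by the squared aspect ratio times a
constant that depends on $p$, and they report an analysis of sharp angles by
Phillips and Miller. Avron, Chen, Shklarski, and Toledo~\cite{ACST} compute a
nearly optimal \noun{sdd} approximation of any given element matrix.
Pazner~\cite{Pazner} obtains low-order approximations that are uniform in $p$ for
a different family of triangular elements, built on a collapsed lattice. Our
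upper bounds borrow an idea from the theory of interpolation on thin
elements~\cite{BA,Jamet,KT}, in particular from Shenk~\cite{Shenk}: an element
may be narrow in a direction along which its nodes are lined up. To our
knowledge, the lower bounds for arbitrary nodes and the uniqueness of $E_{p}$ are
new.

\section{Approximability of a Single Element}

\subsection{Approximability vs. Interpolation}

Let $\|u\|$ be the maximum of $|u|$ on $T$, and let
$D_{ij}=(v_{i}-v_{j})\cdot\nabla$. Markov's inequality on a convex body of
minimal width $w$ states that $\max|\nabla u|\leq4p^{2}w^{-1}\max|u|$ for
$u\in P_{p}$~\cite{Wilhelmsen}. Applying it on a reference simplex gives, for
every $T$ and every $u\in P_{p}$,
\begin{equation}
\|D_{ij}u\|\lesssim\|u\|\;,\qquad|T|\,\|u\|^{2}\lesssim\int_{T}u^{2}\;.
\label{eq:markov}
\end{equation}
The second bound follows from the first, since $|u|\geq\|u\|/2$ on a copy of $T$
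contracted toward a maximum point by a ratio $\gtrsim1$.

We define
\[
L(T,X)=\sup\{\|\nabla I_{X}f\|:f\text{ is $1$-Lipschitz}\}\;,
\qquad L(T)=L(T,E_{1})\;.
\]
It suffices to specify $f$ on the nodes, because a real Lipschitz function
extends from any subset with the same constant. Interpolation commutes with
restriction to a face $F$, so $L(F,X\cap F)\leq L(T,X)$. Also, by the definition
of $L(T)$, every polynomial $u$ satisfies
\begin{equation}
\|\nabla u\|\leq L(T)\max_{i\neq j}\frac{\|D_{ij}u\|}{|v_{i}-v_{j}|}\;.
\label{eq:edges}
\end{equation}

\begin{lem}\label{lem:lip}
For every $T$ and $X$ we have $\chi(T,X)\approx L(T,X)^{2}$. Moreover, every
$1$-Lipschitz $f$ satisfies
\begin{equation}
\chi(T,X)\geq\frac{1}{d\,|T|}\int_{T}|\nabla I_{X}f|^{2}\;.\label{eq:test}
\end{equation}
\end{lem}

\begin{proof}
An \noun{sdd} matrix $B$ with zero row sums has the form
$f^{T}Bf=\sum w_{ab}(f(a)-f(b))^{2}$, where the sum is over pairs of nodes and
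$w_{ab}\geq0$. Suppose that $B\preceq A\preceq\kappa B$, and let
$x_{1},\ldots,x_{d}$ be the Cartesian coordinate functions. If $f$ is
$1$-Lipschitz, then
\[
f^{T}Af\leq\kappa\sum w_{ab}|a-b|^{2}=\kappa\sum_{k}x_{k}^{T}Bx_{k}
\leq\kappa\sum_{k}x_{k}^{T}Ax_{k}=\kappa\,d\,|T|\;.
\]
This proves~\eqref{eq:test}. By~\eqref{eq:markov} we have
$f^{T}Af\approx|T|\,\|\nabla I_{X}f\|^{2}$ for all $f$, so
$\chi(T,X)\gtrsim L(T,X)^{2}$.

For the upper bound we use a weighted clique, as in~\cite{ACST}. With
$w_{ab}=|a-b|^{-2}$, every $f$ satisfies
\[
L(T,X)^{-2}\|\nabla I_{X}f\|^{2}\leq f^{T}Bf\leq n^{2}\|\nabla I_{X}f\|^{2}\;.
\]
Therefore, $\kappa(A,B)\lesssim L(T,X)^{2}$.
\end{proof}

\begin{example}\label{ex:triangle}
Let $T$ be a triangle with largest angle $\gamma$. The basis dual to the unit
vectors along the two sides of this angle consists of vectors of length
$1/\sin\gamma$, so $1\leq L(T)\leq2/\sin\gamma$. If $\gamma\geq\pi/2$,
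interpolating the distance to one of these sides gives $L(T)\geq1/\sin\gamma$.
Thus $\chi(T)$ is within constant factors of $1/\sin^{2}\gamma$. This is the
order of the lower bound in~\cite{AST} for the flat isosceles triangle.
\end{example}

\subsection{Inherited Inapproximability}

We now show that a bad linear element passes its defect on to all elements of
the same shape, and that equispaced nodes multiply the defect.

\begin{lem}\label{lem:lower}
For every $T$ and $X$ we have $L(T,X)\gtrsim L(T)$ and
$L(T,E_{p})\gtrsim2^{p}L(T)$.
\end{lem}

\begin{proof}
By a union bound on the unit sphere, there is a unit vector $\xi$ such that
$|\xi\cdot(v_{i}-v_{j})|\geq c_{d}|v_{i}-v_{j}|$ for all $i,j$, where $c_{d}>0$
depends only on $d$. Let $t(x)=\xi\cdot x$ and $t_{i}=t(v_{i})$. We rename the
vertices so that $t_{0}<\cdots<t_{d}$, and we put $\Delta_{i}=t_{i+1}-t_{i}$.

Suppose that $F_{0},\ldots,F_{d-1}$ are $1$-Lipschitz functions on $\mathbb{R}$,
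that $F_{i}$ vanishes on $(-\infty,t_{i}]$, and that
$|F_{i}(t_{i+1})|\gtrsim\Delta_{i}$. We claim that
\begin{equation}
L(T)\lesssim\max_{i}|\nabla I_{E_{1}}(F_{i}\circ t)|\;.\label{eq:ridge}
\end{equation}
Indeed, $\nabla I_{E_{1}}f$ is a linear function of the $d$ slopes
$(f(v_{k+1})-f(v_{k}))/\Delta_{k}$, which are bounded by $1/c_{d}$ when $f$ is
$1$-Lipschitz. The slopes of the functions $F_{i}\circ t$ form a triangular
$d$-by-$d$ matrix. In absolute value, its entries are at most $1$ and its
diagonal entries are $\gtrsim1$. By Cramer's rule, the slope vector of $f$ is a
combination of their slope vectors with coefficients of size $\lesssim1$. This
proves~\eqref{eq:ridge}.

For the first bound take $F_{i}(s)=\max(s-t_{i},0)$. The function $F_{i}\circ t$
is affine on each edge through $v_{i}$, so both $I_{X}$ and $I_{E_{1}}$ reproduce
it on these $d$ edges. The two interpolants therefore have the same gradient at
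$v_{i}$, and~\eqref{eq:ridge} gives $L(T)\lesssim L(T,X)$.

For the second bound, let $\beta_{k}$ be the derivative at $0$ of the $k$th
Lagrange polynomial for the points $0,1/p,\ldots,1$. For $k\geq1$ we have
$|\beta_{k}|=\frac{p}{k}\binom{p}{k}$. Let $m=\lceil p/2\rceil$, and define
\begin{align*}
\phi_{i}(s)&=\max\bigl(\Delta_{i}/p-|s-t_{i}-m\Delta_{i}/p|,\,0\bigr)\;,\\
F_{i}(s)&=2^{-p}\sum_{k=1}^{p}\beta_{k}\,
\phi_{i}\bigl(t_{i}+\tfrac{k}{p}(s-t_{i})\bigr)\;.
\end{align*}
Both functions are $1$-Lipschitz and vanish for $s\leq t_{i}$. Only the term
$k=m$ contributes at $s=t_{i+1}$, so
$|F_{i}(t_{i+1})|=2^{-p}\binom{p}{m}\Delta_{i}/m\gtrsim\Delta_{i}$. Let
$u=I_{E_{p}}(\phi_{i}\circ t)$. Univariate interpolation on the edge $v_{i}v_{j}$
gives $D_{ji}u(v_{i})=2^{p}F_{i}(t_{j})$ for every $j\neq i$. Hence
$\nabla u(v_{i})=2^{p}\nabla I_{E_{1}}(F_{i}\circ t)$, and~\eqref{eq:ridge} gives
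$L(T)\lesssim2^{-p}L(T,E_{p})$.
\end{proof}

\subsection{Aligned Nodes}

The \emph{Lebesgue constant} $\Lambda(X)$ is the least number such that
$\|u\|\leq\Lambda(X)\max_{X}|u|$ on $P_{p}$. Let $\pi_{jk}$ be the affine map that
sends $v_{k}$ to $v_{j}$ and fixes the other vertices. We call $X$
\emph{aligned} with $(j,k)$ if $\pi_{jk}(X)\subseteq X$. Let $f$ be $1$-Lipschitz
and let $u=I_{X}f$. Comparing values at the nodes gives
\begin{align}
\|u-f(v_{0})\|&\leq\Lambda(X)\diam T\;,\label{eq:crude}\\
\|u-u\circ\pi_{jk}\|&\leq\Lambda(X)\,|v_{j}-v_{k}|
\quad\text{if $X$ is aligned with $(j,k)$.}\label{eq:aligned}
\end{align}

The next lemma builds aligned node sets with small Lebesgue constants. It
extracts Fekete points from collapsed Chebyshev grids, a technique that we take
from~\cite{BCLSV}. The \emph{Chebyshev points} of $[0,1]$ are
$\sin^{2}(i\pi/2p)$ for $0\leq i\leq p$. They are symmetric about $1/2$.

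\begin{lem}\label{lem:build}
Let $0\leq j(k)<k$ for $k=1,\ldots,d$, and let $T_{k}$ be the face with vertices
$v_{0},\ldots,v_{k}$. There is a node set $X$, with the Chebyshev points on every
edge, such that each $X\cap T_{k}$ is aligned with $(j(k),k)$ and has Lebesgue
constant $\lesssim1$ on $T_{k}$.
\end{lem}

\begin{proof}
For a face $F$ of dimension $m$, let $b_{F}=\prod_{v_{i}\in F}\lambda_{i}$, and
let $Q_{F}$ be the space of polynomials on $F$ of degree at most $p-m-1$. Its
dimension is $\binom{p-1}{m}$. Call a finite set $Z\subseteq F$ \emph{good} if
$b_{F}\gtrsim1$ on $Z$ and $\max_{F}|q|\lesssim\max_{Z}|q|$ for all $q\in Q_{F}$.
A good set has a good subset of exactly $\dim Q_{F}$ points. To see this, choose
the subset that maximizes the absolute value of the Vandermonde determinant. Its
Lagrange polynomials are bounded by $1$ on $Z$.

We first check that the set $S$ of interior Chebyshev points is good for $[0,1]$
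when $p\geq2$. These points lie in $[p^{-2},1-p^{-2}]$, and they are the nodes of
the Gauss rule for the weight $\omega=\sqrt{s(1-s)}$. Hence
$\int q^{2}\omega\leq\max_{S}q^{2}$ when $\deg q\leq p-2$. By Markov's inequality,
$|q|$ is at least half its maximum on an interval of length $\gtrsim1$, so
$\max q^{2}\lesssim\int q^{2}\omega$.

We now choose a good set $Y_{F}$ of $\dim Q_{F}$ points for every face. A vertex
gets itself, and a face of dimension $m\geq p$ gets the empty set. Suppose that
the faces of $T_{k-1}$ have been treated. Let $j=j(k)$ and $\pi=\pi_{jk}$, let $F$
be a face of $T_{k}$ that contains $v_{k}$ and has dimension $1\leq m<p$, and let
$G=\pi(F)$. If $v_{j}\notin F$, then $\pi:F\to G$ is a bijection and we let
$Y_{F}$ be the preimage of $Y_{G}$. If $v_{j}\in F$, let $\sigma_{s}:G\to F$ be
the affine map that sends $v_{j}$ to $(1-s)v_{j}+sv_{k}$ and fixes the other
vertices. The images of these maps, for $0\leq s\leq1$, cover $F$. For
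$q\in Q_{F}$, the function $q(\sigma_{s}(y))$ has degree at most $p-2$ in $s$, and
it belongs to $Q_{G}$ as a function of $y$. Furthermore,
\[
b_{F}(\sigma_{s}(y))=s(1-s)\lambda_{j}(y)b_{G}(y)\geq s(1-s)b_{G}(y)^{2}\;.
\]
Therefore $\{\sigma_{s}(y):s\in S,\ y\in Y_{G}\}$ is good, and we extract $Y_{F}$
from it. In both cases $\pi(Y_{F})\subseteq Y_{G}$, and every edge receives $S$.
The recursion has depth $d$, so the hidden exponents depend only on $d$.

Let $X=\bigcup Y_{F}$. This set has the required alignments, and it has
$\sum_{m}\binom{d+1}{m+1}\binom{p-1}{m}=n$ points. Suppose that $u\in P_{p}$
vanishes on all faces of dimension less than $m$, which is no condition when
$m=0$. On each $m$-face $F$ we have $u=b_{F}q_{F}$ with $q_{F}\in Q_{F}$, and
$\max_{F}|q_{F}|\lesssim\max_{X}|u|$. Extend $q_{F}$ to $T$ by composing it with an
affine retraction of $T$ onto $F$. Then
$\|\sum_{F}b_{F}q_{F}\|\lesssim\max_{X}|u|$, and $u-\sum_{F}b_{F}q_{F}$ vanishes on
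all $m$-faces. Performing this subtraction for $m=0,\ldots,d$ reduces any
$u\in P_{p}$ to zero, so $\|u\|\lesssim\max_{X}|u|$. The same count and the same
argument apply within each face. This proves both unisolvence and the bounds on
the Lebesgue constants.
\end{proof}

\begin{thm}\label{thm:single}
Let $T\subset\mathbb{R}^{d}$ be any simplex.
\begin{enumerate}
\item Every node set satisfies $\chi(T,X)\gtrsim\chi(T)$.
\item The equispaced nodes satisfy $\chi(T,E_{p})\approx4^{p}\chi(T)$.
\item There is a list of at most $d!$ node sets, depending only on $d$ and $p$
and having the Chebyshev points on every edge, such that
$\chi(T,X)\lesssim\chi(T)$ for some $X$ in the list and some ordering of the
vertices of $T$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lip} it suffices to estimate $L$, and Lemma~\ref{lem:lower}
supplies the lower bounds. Let $u$ interpolate a $1$-Lipschitz function.

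For part~2 we need the known bound $\Lambda(E_{p})\lesssim2^{p}$
(cf.~\cite{Bloom}), which can be seen as follows. The Lagrange polynomials are
$\prod_{i}\binom{p\lambda_{i}}{\alpha_{i}}$. We have $|\binom{y}{a}|\leq1$ for
$0\leq y<1$, so Vandermonde's identity gives
$|\binom{y}{a}|\leq2^{\lfloor y\rfloor}$ for all $y\geq0$. Each Lagrange polynomial
is thus bounded by $2^{p}$. Now $E_{p}$ is aligned with every pair $(j,k)$, and
$D_{jk}(u\circ\pi_{jk})=0$. By~\eqref{eq:aligned} and~\eqref{eq:markov},
$\|D_{jk}u\|\lesssim2^{p}|v_{j}-v_{k}|$. Inequality~\eqref{eq:edges} gives
$L(T,E_{p})\lesssim2^{p}L(T)$.

For part~3, the list contains one set from Lemma~\ref{lem:build} for each
sequence $j(1),\ldots,j(d)$. Let $v_{d}$ be an end of a shortest edge of $T$, let
$v_{d-1}$ be an end of a shortest edge of the opposite facet, and so on. We can
then choose $j(k)$ so that $v_{j(k)}v_{k}$ is a shortest edge of $T_{k}$. We show
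by induction on $k$ that $|D_{ab}u|\lesssim|v_{a}-v_{b}|$ on $T_{k}$ for all
distinct $a,b\leq k$. Let $\pi=\pi_{j(k)k}$. By~\eqref{eq:aligned}
and~\eqref{eq:markov}, on $T_{k}$ we have
\[
|D_{ab}(u-u\circ\pi)|\lesssim|v_{j(k)}-v_{k}|\leq|v_{a}-v_{b}|\;.
\]
The function $D_{ab}(u\circ\pi)$ is either zero or the derivative of $u$ along the
edge $\pi(v_{a})-\pi(v_{b})$ of $T_{k-1}$, evaluated in $T_{k-1}$. This edge has
length at most $2|v_{a}-v_{b}|$, so the induction hypothesis completes the step.
The case $k=d$ and~\eqref{eq:edges} give $L(T,X)\lesssim L(T)$.
\end{proof}

\section{Approximability with a Fixed Node Set}

\subsection{A Cubic Example}

The good nodes of Theorem~\ref{thm:single} must be oriented according to the
shape of the element. The following example shows what can happen otherwise. For
$0<\epsilon\leq1$, let $N_{\epsilon}$ be the simplex with vertices
$0,e_{1},\epsilon e_{2},\ldots,\epsilon e_{d}$. Its linear element matrix is
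\noun{sdd}, because the $d$ edges at the origin are orthogonal. For $d=2$ it is
the right triangle of~\cite{AST}.

\begin{example}
Let $d=2$, $p=3$, and $0<s<1/2$. Let $X$ consist of the vertices, the centroid,
and the points at fractions $s$ and $1-s$ of each edge. On $N_{\epsilon}$, the
function $f=\dist(x_{1},\{0,s,1-s,1\})$ vanishes at all boundary nodes, so
$I_{X}f=9\,|1-3s|\,\lambda_{0}\lambda_{1}\lambda_{2}$. We have
\[
\frac{1}{|N_{\epsilon}|}\int_{N_{\epsilon}}
|\nabla(\lambda_{0}\lambda_{1}\lambda_{2})|^{2}
=\frac{1}{180}\sum_{i}|\nabla\lambda_{i}|^{2}=\frac{1+\epsilon^{-2}}{90}\;.
\]
By~\eqref{eq:test}, $\chi(N_{\epsilon},X)\geq\frac{9}{20}(1-3s)^{2}\epsilon^{-2}$.
For the Gauss--Lobatto value $s=(5-\sqrt{5})/10$ this exceeds $\epsilon^{-2}/77$.
For $s=1/3$ the approximability is bounded, by Theorem~\ref{thm:single}.
\end{example}

\subsection{Alignment in Three Directions}

We next show that nodes on a triangle that are nearly aligned with all three
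edges are nearly equispaced. Nodes may be arbitrarily close to each other, so the
proof measures errors relative to the distances between them.

\begin{defn}
Let $Y$ be a node set on a triangle, and let $\{i,j,l\}=\{0,1,2\}$. The
\emph{misalignment} of $Y$ is $\mu(Y)=\max_{i}\mu_{i}(Y)$, where
\[
\mu_{i}(Y)=\sup\{\|D_{jl}I_{Y}(\phi\circ\lambda_{i})\|:
\phi:\mathbb{R}\to\mathbb{R}\text{ is $1$-Lipschitz}\}\;.
\]
\end{defn}

These numbers do not depend on the shape of the triangle. If $T$ has altitude
$h_{i}$ from $v_{i}$, then $\phi\circ\lambda_{i}$ is $(1/h_{i})$-Lipschitz on $T$,
so
\begin{equation}
\mu_{i}(Y)\leq\frac{|v_{j}-v_{l}|}{h_{i}}\,L(T,Y)\;.\label{eq:needle}
\end{equation}
For a node $a$ we write $a_{i}=\lambda_{i}(a)$, and we measure distances by
$|a-b|_{\infty}=\max_{i}|a_{i}-b_{i}|$.

\begin{lem}\label{lem:rigid}
Let $Y$ be a node set on a triangle. There is a bijection from $Y$ to $E_{p}$
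that moves each node by $\lesssim\mu(Y)$. Moreover, every triangle $T$ satisfies
\begin{equation}
L(T,Y)+2^{p}\mu(Y)\gtrsim2^{p}\;.\label{eq:either}
\end{equation}
\end{lem}

\begin{proof}
We first label the nodes. For each $i$ choose an edge through $v_{i}$, and let
$S_{i}$ be the set of the $p+1$ values of $\lambda_{i}$ at its nodes, numbered
$0,\ldots,p$ in increasing order. Let $k_{i}(a)$ be the number of a point of
$S_{i}$ nearest to $a_{i}$.

Let $\phi$ be $1$-Lipschitz and zero on $S_{i}$. Then
$u=I_{Y}(\phi\circ\lambda_{i})$ vanishes on the chosen edge. Integrating $D_{jl}u$
from that edge gives $\|u\|\leq\mu(Y)$. By Markov's inequality, all nodes $a,b$
satisfy
\[
|\phi(a_{i})-\phi(b_{i})|\leq\eta\,|a-b|_{\infty}\;,\qquad\eta=Cp^{2}\mu(Y)\;,
\]
with an absolute constant $C$. The choice
$\phi(s)=\max(\dist(a_{i},S_{i})-|s-a_{i}|,0)$ yields
\[
\min\bigl(\dist(a_{i},S_{i}),\,|a_{i}-b_{i}|\bigr)\leq\eta\,|a-b|_{\infty}\;.
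\]
The same holds with $a$ and $b$ exchanged. If $a_{i}-b_{i}>2\eta|a-b|_{\infty}$,
both $a_{i}$ and $b_{i}$ are therefore within $\eta|a-b|_{\infty}$ of $S_{i}$. It
follows that
\begin{equation}
a_{i}-b_{i}>2\eta\,|a-b|_{\infty}\quad\Longrightarrow\quad k_{i}(a)>k_{i}(b)\;.
\label{eq:order}
\end{equation}
In proving the first assertion we may assume that $p\eta$ is less than a small
absolute constant, since otherwise any bijection will do.

We now show that the labels are those of the equispaced lattice. On the edge
$\lambda_{l}=0$ we have $a_{i}-b_{i}=b_{j}-a_{j}=\pm|a-b|_{\infty}$.
By~\eqref{eq:order}, $k_{i}$ and $k_{j}$ are strictly monotone along this edge, in
opposite directions. The edge has $p+1$ nodes, so on it $k_{i}$ takes every value
and $k_{i}+k_{j}=p$.

Consider the class of all nodes with $k_{i}=r$. By~\eqref{eq:order}, two distinct
nodes in the class satisfy $|a_{i}-b_{i}|\leq2\eta|a-b|_{\infty}$. The three
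coordinate differences sum to zero, so the other two have opposite signs and
absolute values at least $(1-2\eta)|a-b|_{\infty}$. Order the class by increasing
$\lambda_{j}$. Then $\lambda_{l}$ strictly decreases, and by~\eqref{eq:order}
$k_{j}$ strictly increases and $k_{l}$ strictly decreases. The class contains a
node of the edge $\lambda_{l}=0$. This node must be the last one, and it has
$k_{j}=p-r$. Hence the class has at most $p-r+1$ nodes. But
\[
\sum_{r=0}^{p}(p-r+1)=\binom{p+2}{2}=|Y|\;,
\]
so equality holds for every $r$. Thus $k_{j}$ runs through $0,\ldots,p-r$ in the
class, and by the same argument $k_{l}$ runs through $p-r,\ldots,0$. Therefore
$k=(k_{0},k_{1},k_{2})$ is a bijection from $Y$ to $pE_{p}$. It sends $v_{i}$ to
$p\mathbf{e}_{i}$, where $\mathbf{e}_{0},\mathbf{e}_{1},\mathbf{e}_{2}$ are the
barycentric unit vectors.

Next we recover the positions from the labels. Call $a$ and $b$ neighbors if
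$k(a)-k(b)=\mathbf{e}_{j}-\mathbf{e}_{l}$ for some $j\neq l$. Neighbors lie in a
common class, so
\begin{equation}
a-b=|a-b|_{\infty}\bigl(\mathbf{e}_{j}-\mathbf{e}_{l}+O(\eta)\bigr)\;.
\label{eq:step}
\end{equation}
The lattice $E_{p}$ divides the triangle into $p^{2}$ small triangles. Around any
one of them, suitably oriented, the labels change by
$\mathbf{e}_{1}-\mathbf{e}_{0}$, $\mathbf{e}_{2}-\mathbf{e}_{1}$, and
$\mathbf{e}_{0}-\mathbf{e}_{2}$. The three corresponding differences of nodes sum
to zero, so by~\eqref{eq:step} their lengths have ratios $1+O(\eta)$. Any two
pairs of neighbors are linked by a chain of $O(p)$ small triangles. All distances
between neighbors therefore agree up to a factor $1+O(p\eta)$. Since $p$ steps in
one direction lead from one vertex to another, these distances are
$(1+O(p\eta))/p$. Every node is at most $p$ steps from a vertex, so
$|a-k(a)/p|_{\infty}=O(p\eta)$. This proves the first assertion.

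It remains to prove~\eqref{eq:either}. If the bijection moves some node by more
than $1/(4p^{2})$, then $\mu(Y)\gtrsim1$ and we are done. Otherwise it matches the
nodes of an edge with the lattice points of that edge. After scaling the edge to
$[0,1]$, its nodes $0=s_{0}<\cdots<s_{p}=1$ satisfy $|s_{r}-r/p|\leq1/(4p^{2})$.
For $m=\lceil p/2\rceil$, their $m$th Lagrange polynomial $\ell$ has
\[
|\ell'(0)|=\prod_{r\neq0,m}s_{r}\Big/\prod_{r\neq m}|s_{m}-s_{r}|\;.
\]
Each of the $2p-1$ factors has relative error at most $1/(2p)$ with respect to its
equispaced value. Hence $|\ell'(0)|\gtrsim\frac{p}{m}\binom{p}{m}\gtrsim2^{p}$.
The nodal values of $\ell/(2p)$ are $1$-Lipschitz, so $L(T,Y)\gtrsim2^{p}$.
\end{proof}

\subsection{Aspect Ratio vs. Degree}

Call a simplex \emph{nonobtuse} if it has no obtuse dihedral angle, or
equivalently if its linear element matrix is \noun{sdd}. Let $\chi_{R}(X)$ be the
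supremum of $\chi(T,X)$ over all nonobtuse simplices, with the vertices in any
order, whose longest edge is at most $R$ times the shortest.

\begin{thm}\label{thm:fixed}
Let $d\geq2$ and $R\geq2$.
\begin{enumerate}
\item We have $\chi_{R}(E_{p})\approx4^{p}$. For every other node set $X$ there
are constants $c_{X},C_{X}>0$, independent of $R$, such that
$c_{X}R^{2}\leq\chi_{R}(X)\leq C_{X}R^{2}$.
\item The infimum over all node sets of degree $p$ satisfies
\[
\inf_{X}\chi_{R}(X)\approx\min(R^{2},4^{p})\;.
\]
\end{enumerate}
If $X$ is invariant under permutations of the vertices, the lower bounds hold
already for the single simplex $N_{2/R}$.
\end{thm}

\begin{proof}
The estimate for $E_{p}$ follows from Theorem~\ref{thm:single}. A nonobtuse simplex
has $L(T)\lesssim1$ by Lemma~\ref{lem:lip}. Hence \eqref{eq:crude},
\eqref{eq:markov}, and~\eqref{eq:edges} give
$\chi_{R}(X)\lesssim\Lambda(X)^{2}R^{2}$. Lemma~\ref{lem:build} provides a node
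set with $\Lambda(X)\lesssim1$, so all the upper bounds follow.

Let $\epsilon=2/R$, and let $L_{\epsilon}$ be the maximum of $L(N_{\epsilon},X)$
over the orderings of the vertices. Then $\chi_{R}(X)\gtrsim L_{\epsilon}^{2}$. Let
$Y$ be the restriction of $X$ to any two-dimensional face. A suitable ordering
places this face on the triangle with vertices $0,e_{1},\epsilon e_{2}$, with any
prescribed vertex at $e_{1}$. By~\eqref{eq:needle},
\begin{equation}
\mu(Y)\leq\epsilon L_{\epsilon}\;.\label{eq:mu}
\end{equation}
Now~\eqref{eq:either} gives $(1+2^{p}\epsilon)L_{\epsilon}\gtrsim2^{p}$, that is,
$L_{\epsilon}\gtrsim\min(R,2^{p})$. This proves part~2.

To finish part~1, we assume that
$\inf_{0<\epsilon\leq1}\epsilon L_{\epsilon}=0$ and show that $X=E_{p}$.
By~\eqref{eq:mu} and Lemma~\ref{lem:rigid}, the nodes on every edge are
equispaced. Place $v_{i}$ at the vertex $e_{1}$ of $N_{\epsilon}$, so that
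$\lambda_{i}=x_{1}$, and let $f=\dist(x_{1},p^{-1}\mathbb{Z})$. The polynomial
$I_{X}f$ vanishes on the edge from $0$ to $e_{1}$, and every point of
$N_{\epsilon}$ is within $\epsilon$ of this edge. Hence every node satisfies
$\dist(a_{i},p^{-1}\mathbb{Z})\leq\epsilon L_{\epsilon}$, for all $i$ and
$\epsilon$. Therefore $X\subseteq E_{p}$, and the two sets have the same size.
\end{proof}

\section{Approximability on Meshes}

On a mesh we may choose the nodes of each element separately, but the choice must
be \emph{compatible}: elements that share a face must have the same nodes on it.
The following theorem shows that this requirement is harmless in two dimensions
and can be very costly in three.

\begin{thm}\label{thm:mesh}
Let $p\geq1$.
\begin{enumerate}
\item Every conforming planar triangulation has a compatible choice of nodes of
degree $p$, taken from a fixed list of at most two node sets up to the order of
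the vertices, with $\chi(T,X)\lesssim\chi(T)$ in every element. For any positive
material constant in each element, the assembled matrix $K$ then has an
\noun{sdd} approximation $B$ with $\kappa(K,B)\lesssim1/\sin^{2}\gamma$, where
$\gamma$ is the largest angle in the mesh.
\item There is an absolute constant $C_{0}$ with the following property. For every
$M\geq1$ there is a conforming tetrahedral mesh, with $\chi(T)\leq C_{0}$ in every
element, on which every compatible choice from any list of $M$ node sets of
degree $p$, with any orderings of the vertices, has an element with
$\chi(T,X)\gtrsim4^{p}$. The hidden factor does not depend on $M$.
\end{enumerate}
\end{thm}

\begin{proof}
For part~1 use the list of Theorem~\ref{thm:single}. Every edge carries the
Chebyshev points, which are symmetric, so the choice is compatible. Scale each
element approximation so that $B_{T}\preceq A_{T}\preceq\kappa_{T}B_{T}$, multiply
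by the material constants, and sum. This gives
$\kappa(K,B)\leq\max_{T}\kappa_{T}$, and Example~\ref{ex:triangle} completes the
bound.

For part~2 we first construct the mesh. Start with a planar equilateral triangle
of side $1$. For $i=0,1,2$ in turn, move vertex $i$ at unit speed away from the
opposite side, along the altitude, for time $2^{p}$, and then move it back. Let
$q_{i}(z)$ be the position of vertex $i$ at time $z\in[0,6\cdot2^{p}]$. All these
triangles have sides of length at least $1$ and largest angle in $[\pi/3,\pi/2]$.
Put $v_{i}(z)=(q_{i}(z),z)\in\mathbb{R}^{3}$.

Let $\epsilon\leq2^{-p}/M$ be the reciprocal of a large integer. Starting at $z=0$,
advance $v_{0}$, then $v_{1}$, and then $v_{2}$ from time $z$ to time $z+\epsilon$,
and repeat. This produces a sequence of triangles $F_{0},F_{1},\ldots$ with ordered
vertices, in which consecutive triangles differ in one vertex. Let $W_{k}$ be the
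convex hull of $F_{k-1}$ and $F_{k}$. It is a tetrahedron with one short edge, of
length at most $2\epsilon$.

Three of these tetrahedra lie between the heights $z$ and $z+\epsilon$. After we
stretch the vertical coordinate by $1/\epsilon$, their vertices are within
$\epsilon$ of those of the standard three-tetrahedron triangulation of a right
prism. A geometric simplicial complex remains one under small perturbations of its
vertices, and the bases of these prisms form a compact family. Consecutive layers
meet exactly in a horizontal triangle. Hence the $W_{k}$ form a conforming mesh
when $\epsilon$ is small.

The short edge of $W_{k}$ makes an angle of at least $\pi/4$ with the horizontal
plane, and $F_{k}$ is within $O(\epsilon)$ of one of the horizontal triangles. For
small $\epsilon$, the unit vectors along the short edge and along two sides of
$F_{k}$ therefore have determinant at least $1/2$ in absolute value. The vectors of
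the dual basis have length at most $2$, so $L(W_{k})\leq6$. Lemma~\ref{lem:lip}
with $p=1$ gives $\chi(W_{k})\leq C_{0}$. We may also assume that the other five
edges of $W_{k}$ have length at least $1/2$.

Now let $X_{k}$ be a compatible choice of nodes on the $W_{k}$, taken from a list of
$M$ node sets, and let $L=\max_{k}L(W_{k},X_{k})$. Let $Y_{k}$ be the node set
induced on $F_{k}$. A tetrahedron has $24$ ordered triangular faces, so in
barycentric coordinates there are at most $24M$ different sets $Y_{k}$.

We show that the misalignment changes slowly along the sequence. Fix $i$. The
coordinates $\lambda_{i}$ of $F_{k-1}$ and of $F_{k}$ are restrictions of one affine
function $g$ on $W_{k}$, which is constant on the short edge.
By~\eqref{eq:edges}, $|\nabla g|\leq12$. For a $1$-Lipschitz $\phi$, the polynomial
$I_{X_{k}}(\phi\circ g)$ thus has gradient at most $12L$. Its restrictions to the
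two faces are $I_{Y_{k-1}}(\phi\circ\lambda_{i})$ and
$I_{Y_{k}}(\phi\circ\lambda_{i})$. Points of these faces with equal barycentric
coordinates are at most $2\epsilon$ apart. Therefore, as polynomials on a reference
triangle,
\[
\|I_{Y_{k}}(\phi\circ\lambda_{i})-I_{Y_{k-1}}(\phi\circ\lambda_{i})\|
\leq24\,\epsilon L\;.
\]
By~\eqref{eq:markov}, $|\mu_{i}(Y_{k})-\mu_{i}(Y_{k-1})|\lesssim\epsilon L$.

The sequence $\mu_{i}(Y_{k})$ takes at most $24M$ values, and it crosses each gap
between adjacent values in a single step. Its maximum and minimum therefore differ
by $\lesssim M\epsilon L\leq2^{-p}L$. The horizontal triangle at which vertex $i$
turns back is one of the $F_{k}$, and there~\eqref{eq:needle} gives
$\mu_{i}(Y_{k})\leq2^{-p}L$. Hence $\mu_{i}(Y_{0})\lesssim2^{-p}L$ for each of the
three values of $i$. Since also $L(F_{0},Y_{0})\leq L$,
inequality~\eqref{eq:either} gives $L\gtrsim2^{p}$. Lemma~\ref{lem:lip} concludes
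the proof.
\end{proof}

By Theorem~\ref{thm:single}, equispaced nodes give $\chi\approx4^{p}$ in every
element of this mesh, so part~2 is sharp. The theorem does not cover unlimited
lists. We do not know whether nodes that vary continuously with the shape of the
faces can achieve $\chi(T,X)\lesssim\chi(T)$ on every tetrahedral mesh.

\end{document}
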